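# Tight Iteration Bounds for Rate Certifying Decomposition Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Hush and Scovel proved that a decomposition algorithm for support vector machines whose working pairs certify the rate $\alpha=1/m^2$ reaches accuracy $\epsilon$ within $4LC^2m^4/\epsilon$ iterations when $\sqrt{1/2}\le C\le mL$. Here $m$ is the number of samples, $C$ is the slack multiplier and $L$ is a matrix norm. They asked whether this bound is tight. We show that it is tight for the class of rate certifying algorithms, and too large by a factor of order $m^2$ for their own algorithm.

For every $\alpha$ between $1/m^2$ and $1/(2m)$, we give a simple rule that certifies the rate $\alpha$ on all instances and needs $\Omega(LC^2/(\alpha^2\epsilon))$ iterations in the worst case, for all sufficiently small $\epsilon$. For the rule of Hush and Scovel, with $LC\ge 1/(2m)$ and sufficiently small $\epsilon$, the worst case is $\Theta(LC^2m^2/\epsilon)$. These results concern working sets of size two and the usual start at zero. The lower bounds take $m$ divisible by three, and the second one assumes that ties are broken by index.

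## 1 Introduction

Decomposition algorithms train a support vector machine (SVM) by repeatedly optimizing the dual criterion over a small working set of samples. A polynomial bound on their run time was obtained in (Hush & Scovel, 2003). A pair of samples is *rate certifying* if the linearized criterion can be increased, on that pair alone, by a fraction $\alpha$ of the current error. Hush and Scovel showed that such pairs give an iteration bound proportional to $1/(\alpha^2\epsilon)$. They computed a pair from (Chang, Hsu, & Lin, 2000) with $\alpha=1/m^2$ and arrived at a bound of order $m^4$. Their paper closes by asking whether this bound is tight, with the suspicion that it is not, and by suggesting that a tolerance growing with $m$ would improve it.

Later work changed the pair. Pairs with $\alpha$ of order $1/m$ exist and can be found in linear time, which leads to $O(LC^2m^2/\epsilon+m\log(mC/\epsilon))$ iterations (Simon, 2004; List & Simon, 2007; Hush, Kelly, Scovel, & Steinwart, 2006). These bounds retain the factor $1/\alpha^2$. They do not say whether that factor is needed, or whether the original pair is really slower.

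The lower bounds that we know of address other questions. Slow convergence for linear kernels and large $C$ is explained in (Kao, Chung, Sun, & Lin, 2004). Tight examples for particular coordinate orders are given in (Arjevani, Shalev-Shwartz, & Shamir, 2016; Sun & Ye, 2021; Gladin & Ibodova, 2026), for problems without the equality constraint. The last of these uses a nearly flat direction of an SVM dual, as we do. None of them concerns the dependence on $\alpha$.

In this paper we answer the tightness question for the class and for the algorithm. Theorem 1 shows that the $m^4$ bound is attained, up to an absolute constant, by a rule that scans nearby indices first and accepts the first pair that passes the rate certifying test. The same rule attains $1/\alpha^2$ for every $\alpha\in[1/m^2,1/(2m)]$. Theorems 3 and 4 show that the algorithm of Hush and Scovel takes order $m^2$ iterations in the worst case, for fixed $L$, $C$ and small $\epsilon$. Two algorithms with the same guaranteed rate can therefore differ by a factor of order $m^2$, and Theorem 2 identifies the quantity that separates them. We begin by fixing notation and describing a single iteration.

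## 2 Preliminaries

Let $(z_1,y_1),\dots,(z_m,y_m)$ be samples in feature space with labels $y_p\in\{-1,1\}$, both labels being present. The dual problem is to maximize

$$R(\lambda)=1\cdot\lambda-\tfrac12|\psi|^2,\qquad \psi=\sum_p\lambda_py_pz_p,$$

subject to $y\cdot\lambda=0$ and $0\le\lambda_p\le C$. Let $R^*$ be the optimal value and call $G=R^*-R(\lambda)$ the *gap*. At $\lambda=0$ the gap is at most $mC$.

We say that an instance has *norm at most $L$* if every $2\times2$ principal submatrix of $Q=(y_iy_j\,z_i\cdot z_j)$ has spectral norm at most $L$. In that case $|z_i-z_j|^2\le 2L$ for all $i,j$. Our upper bounds apply to all such instances.

Define

$$v_p=\psi\cdot z_p-y_p,\qquad w_p=\begin{cases}\lambda_p,&y_p=1,\\ C-\lambda_p,&y_p=-1.\end{cases}$$

If $m_-$ is the number of negative samples, the constraints become $0\le w_p\le C$ and $\sum_pw_p=Cm_-$, and $\partial R/\partial w_p=-v_p$. By concavity,

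$$G\le\sigma:=\max_{w'\text{ feasible}}\ \sum_p(v_p-\mu)(w_p-w'_p). \tag{1}$$

The value of $\sigma$ does not depend on the real number $\mu$.

An iteration on two samples transfers mass $w$ from the one with the larger $v$ to the other. For a pair with $v_i\le v_j$ we define its *violation* $V$, *room* $\rho$, *curvature* $\kappa$ and *linear gain* $\sigma_{ij}=\sigma_{ji}$ by

$$V=v_j-v_i,\qquad \rho=\min\{C-w_i,\,w_j\},\qquad \kappa=|z_i-z_j|^2,\qquad \sigma_{ij}=V\rho .$$

**Lemma 1.** *Let $\sigma_{ij}>0$. Optimizing over the pair transfers the mass $u=\min\{\rho,V/\kappa\}$, where $V/0=\infty$. The gain in $R$ is at least $uV/2$, and hence at least $\kappa u^2/2$. If $u<\rho$, the gain is at least $V^2/(4L)$.*

*Proof.* A transfer of $u$ adds $u(z_i-z_j)$ to $\psi$ and $uV-\kappa u^2/2$ to $R$. The maximizer on $[0,\rho]$ is the stated $u$, and it satisfies $\kappa u\le V$. If $u<\rho$, the gain equals $V^2/(2\kappa)$. ♦

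**Lemma 2.** *Let $a>0$, and consider any $n$ pair iterations that have curvature at least $a$ and occur after the gap has fallen to $G_0$. Together they transfer a mass of at most $\sqrt{2nG_0/a}$.*

*Proof.* By Lemma 1 the masses satisfy $\sum u^2\le 2G_0/a$. Apply the Cauchy–Schwarz inequality. ♦

The model Algorithm $A_1$ of (Hush & Scovel, 2003) starts at $\lambda=0$. In each iteration it selects a pair with $\sigma_{ij}>0$, adds any further samples to the working set, and maximizes $R$ exactly over that set. We say that it runs *with pairs* if no samples are added. We let the selection rule choose the first working set as well.

**Definition 1.** A pair *certifies the rate $\alpha$* if $\sigma_{ij}\ge\alpha\sigma$.

By (1) this implies $\sigma_{ij}\ge\alpha G$, the weaker condition used by Hush and Scovel, so our lower bounds hold under either definition. Their Theorem 5 states that if every selected pair satisfies the weaker condition, then $G\le\epsilon$ after at most

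$$1+\frac{\max\{4C^2,2\}\,\max\{L,\alpha R^*\}}{\alpha^2\epsilon} \tag{2}$$

iterations. For $\alpha=1/m^2$ and $\sqrt{1/2}\le C\le mL$ this is $1+4LC^2m^4/\epsilon$.

## 3 Two Algorithms for Selecting a Pair

In the variables $w$, Algorithm $A_2$ of Hush and Scovel reads as follows.

1. Sort the $v_p$ in increasing order and let $U$ consist of the first $m_-$ indices. We call $U$ and its complement the two *sides*.
2. Choose any $\mu$ with $\max_{p\in U}v_p\le\mu\le\min_{p\notin U}v_p$.
3. Put $\eta_p=C-w_p$ for $p\in U$, and $\eta_p=-w_p$ for $p\notin U$.
4. Let the *head* $i$ maximize $|\eta_p||v_p-\mu|$. Let $j$ maximize $|\eta_p|$ on the side that does not contain $i$. Return $\{i,j\}$.

The fractional case in their listing never arises, because $\sum_p w_p/C=m_-$ is an integer. The point $w+\eta$ is feasible and maximizes every term of (1). Thus

$$\sum_p\eta_p=0,\qquad \sigma=\sum_p|\eta_p||v_p-\mu|. \tag{3}$$

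**Lemma 3.** *If $G>0$, the pair returned by $A_2$ satisfies*

$$|\eta_i||v_i-\mu|\ge\frac\sigma m,\qquad V\ge|v_i-\mu|\ge\frac{\sigma}{mC},\qquad |\eta_j|\ge\frac{\|\eta\|_1}{2m},\qquad \rho=\min\{|\eta_i|,|\eta_j|\}.$$

*It certifies the rate $1/m^2$. A transfer of $u$ reduces both $|\eta_i|$ and $|\eta_j|$ by $u$, as long as $i$ and $j$ keep their sides.*

*Proof.* The first inequality follows from (3). The second holds because $\mu$ lies between $v_i$ and $v_j$ and $|\eta_i|\le C$. Each side carries half of $\|\eta\|_1$, which gives the third inequality and also $|\eta_j|\ge|\eta_i|/m$. Mass flows to the member of the pair that lies in $U$, which gives the formula for $\rho$ and the last claim. Finally, $V\rho\ge|v_i-\mu||\eta_i|/m\ge\sigma/m^2$. ♦

Our second rule tests Definition 1 directly, beginning with samples that are stored close together.

**Algorithm $A_3$: Nearest Rate Certifying Pair.**

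```
INPUTS: y, v, λ and a rate α ≤ 1/m
OUTPUT: a pair that certifies the rate α

compute σ from (3)
for d = 1 to m − 1 do
    for i = 1 to m − d do
        if σ_{i,i+d} ≥ ασ then return {i, i+d}
```

This rule always succeeds, by the following known argument (Simon, 2004; List & Simon, 2007). Repeatedly match a positive entry of $\eta$ with a negative entry and cancel the smaller of the two. This writes $\eta$ as a sum of at most $m-1$ transfers. Each is feasible by itself, and their contributions to (1) sum to $\sigma$. Some pair therefore certifies the rate $1/(m-1)$. Consequently (2) applies to $A_3$ on every instance.

## 4 A Family of Instances

Let $m=3h$ with $h\ge2$. Given $L$, $C$ and $\epsilon$, put

$$a=\frac L3,\qquad \delta=\frac{\sqrt{8\epsilon}}{hC},\qquad \tau_0=h\delta^2C=\frac{8\epsilon}{hC}.$$

Let $s_1,\dots,s_h$ and $t_1,\dots,t_h$ be the vertices of two centered regular simplices in orthogonal subspaces, scaled so that

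$$s_k\cdot s_l=t_k\cdot t_l=a\,(1_{k=l}-1/h).$$

Let $e$ be a unit vector orthogonal to both subspaces. For $k=1,\dots,h$ we take the following samples, with the linear kernel.

| Sample | Label | Position | Index |
|---|---|---|---|
| $N_k$ | $-1$ | $s_k+\delta_ke$ | $2k-1$ |
| $P_k$ | $+1$ | $s_k+\delta e$ | $2k$ |
| $P'_k$ | $+1$ | $t_k-\delta e$ | $2h+k$ |

In the instance $S_1$ all $\delta_k$ are zero. In the instance $S_2$ we take $\delta_k=\delta$ for $k<h$ and $\delta_h=-(h-1)\delta$. In both instances the negative samples sum to zero.

Every pair of positive samples has curvature at least $2a(1-1/h)\ge a$, and so does every pair that contains some $P'_k$.

Feasibility gives $1\cdot\lambda=2\sum_k\lambda_{N_k}\le 2hC$. Equality holds, with $\psi=0$, when the negative samples have multiplier $C$ and the positive samples have multiplier $C/2$. Hence $R^*=2hC$ and

$$G=2\sum_k(C-\lambda_{N_k})+\tfrac12|\psi|^2. \tag{4}$$

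To *load* the pair $\{N_k,P_k\}$ is to raise both of its multipliers from $0$ to $C$. The *loaded state* is the point at which all $h$ such pairs are loaded and every $\lambda_{P'_k}$ is zero. There $\psi=h\delta Ce$ and $G=4\epsilon$. To reduce this gap to $\epsilon$, an algorithm must move a mass of order $hC$ from the first simplex to the second.

Let $\phi$ be the mean of the $\lambda_{P'_k}$.

**Lemma 4.** *Suppose that $\lambda_{N_k}=C$ for all $k$, so that the $\lambda_{P_k}$ have mean $C-\phi$. For a positive sample $p$, let $\xi_p$ be $\lambda_p$ minus the mean of its group, and let $g_p=v_p+1$. Put $\tau=\tau_0(1-2\phi/C)$. Then*

$$G=\frac a2|\xi|^2+4\epsilon\Big(1-\frac{2\phi}C\Big)^2,\qquad g_{P_k}=a\xi_{P_k}+\tau,\qquad g_{P'_k}=a\xi_{P'_k}-\tau. \tag{5}$$

*In particular the $g_p$ sum to zero.*

*Proof.* We have

$$\psi=\sum_k\xi_{P_k}s_k+\sum_k\xi_{P'_k}t_k+h\delta(C-2\phi)e.$$

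The formulas follow from (4), from $g_p=\psi\cdot z_p$, and from the inner products of the simplices. ♦

## 5 Convergence Rates

### 5.1 The $m^4$ Bound Is Attained

**Theorem 1.** *Let $m\ge6$ be divisible by three and let $1/m^2\le\alpha\le1/(2m)$. Suppose that*

$$\epsilon\le10^{-6}\,mLC^2\qquad\text{and}\qquad L\min\{C,\epsilon\}\le\tfrac14 .$$

*Then $S_1$ has norm at most $L$. On this instance Algorithm $A_1$, run with the pairs of $A_3$, needs at least*

$$10^{-12}\,\frac{LC^2}{\alpha^2\epsilon}$$

*iterations to reach $G\le\epsilon$.*

We have not optimized the constants. The idea of the proof is that nearby indices keep passing the test, so mass is relayed along the index order in many short hops. Slow transport along a path is a familiar effect in pairwise methods on networks (Necoara, Nesterov, & Glineur, 2017). Here we must show that the rate certifying test never forces a shortcut.

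*Proof.* Since $\tau_0=24\epsilon/(mC)$, the first hypothesis gives

$$\tau_0\le24\cdot10^{-6}LC\le aC/8192. \tag{6}$$

We also have $\tau_0\le1/2$. This follows from (6) if $LC\le1/4$. If $L\epsilon\le1/4$, it follows from $\tau_0^2\le576\cdot10^{-6}L\epsilon/m$.

By (6), $\delta^2=\tau_0/(hC)\le a/2$, so every sample has $|z_p|^2\le3a/2$. A $2\times2$ principal submatrix of $Q$ thus has trace, and hence norm, at most $L$.

*The algorithm reaches the loaded state.* Suppose that exactly the first $k<h$ pairs are loaded and all other multipliers are zero. Then $\psi=kC\delta e$. The value of $v$ is $1$ on the negative samples, $-1+kC\delta^2$ on the $P_l$, and $-1-kC\delta^2$ on the $P'_l$. Hence $|v_p|\le2$ and $\sigma\le2mC$.

Every adjacent pair scanned before $\{N_{k+1},P_{k+1}\}$ consists of a negative sample and a loaded $P_l$. The latter has the smaller $v$ and cannot receive mass, so the pair fails the test. The pair $\{N_{k+1},P_{k+1}\}$ has $V\ge3/2$ and $\rho=C$, so it passes. Since $\kappa C=\delta^2C\le1/2$, the iteration loads it. After $h$ iterations the algorithm is in the loaded state, and from then on $G\le4\epsilon$.

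*The negative samples never move again.* Suppose that all $\lambda_{N_k}$ equal $C$. We claim that $v_{N_k}\ge v_p$ for every positive sample $p$. It suffices to show that $|\psi\cdot(z_{N_k}-z_p)|\le2$.

- If $L\epsilon\le1/4$, this quantity is at most $\sqrt{8\epsilon}\sqrt{2L}\le2$.
- If $LC\le1/4$, then $\psi\cdot z_{N_k}=a\xi_{P_k}$ and (5) bound it by $2aC+\tau_0<2$.

The negative samples have $w=0$, so the claim implies that every pair containing one has zero linear gain. By induction, all later pairs consist of positive samples, and Lemma 4 applies throughout.

The $g_p$ sum to zero, so the claim also gives $v_{N_k}\ge-1$. When $\mu=-1$ the negative samples therefore make no positive contribution to (1), and

$$\sigma\le2hCM,\qquad\text{where } M=\max_p|g_p|. \tag{7}$$

*While $C/8\le\phi\le C/4$, only nearby indices are selected.* In this range both group means lie in $[C/8,7C/8]$. Put $\Theta=aC/32$. By (5) and (6) we have $0<M\le32\Theta$, and

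$$g_p>-\Theta\ \Rightarrow\ \lambda_p\ge C/16,\qquad g_p<\Theta\ \Rightarrow\ \lambda_p\le15C/16. \tag{8}$$

Let $\hat g_p$ be $g_p$ truncated to $[-\Theta,\Theta]$. Since the $g_p$ sum to zero,

$$\max\hat g-\min\hat g\ge\min\{M,\Theta\}\ge M/32.$$

Let $r=\lceil4096\alpha h^2\rceil$ and $D=2r$. We show that the selected indices differ by at most $D$. This is trivial if $r>2h$, so assume that $r\le2h$.

List the $2h$ positive samples in index order. Neighbors in this list differ in index by at most two. We can go from a maximizer of $\hat g$ to a minimizer in at most $\lceil2h/r\rceil\le4h/r$ hops, each covering at most $r$ places of the list. Some hop, from $p$ to $p'$, has

$$g_p-g_{p'}\ge\hat g_p-\hat g_{p'}\ge\frac{Mr}{128h}>0.$$

Necessarily $g_p>-\Theta$ and $g_{p'}<\Theta$, so by (8) this pair has room at least $C/16$. By (7),

$$\sigma_{pp'}\ge\frac{CMr}{2048h}\ge\frac{r}{4096h^2}\,\sigma\ge\alpha\sigma .$$

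Since $|p-p'|\le D$, Algorithm $A_3$ returns a pair at distance at most $D$. Finally, $\alpha h^2\ge1/9$ gives

$$D\le8210\,\alpha h^2. \tag{9}$$

*Crossing this range is slow.* By (5), the gap exceeds $\epsilon$ as long as $\phi<C/4$. We may therefore assume that $\phi$ reaches $C/4$, and we let $k_1$ be the first time it does so. Let $k_0-1$ be the last earlier time at which $\phi<C/8$.

By (5) and Lemma 2, both $|\xi|$ and the mass of any single transfer are at most

$$\sqrt{8\epsilon/a}=\sqrt{h\tau_0C/a}\le C\sqrt{h/8192}. \tag{10}$$

One iteration thus changes $\phi$ by at most $C/128$, and $\phi\le C/8+C/128$ at time $k_0$.

Consider $F=\sum_pp\,\lambda_p$, summed over the indices of the positive samples. Splitting each multiplier into its group mean and $\xi_p$ gives

$$F=Ch(h+1)+\frac{3h^2-h}{2}\,\phi+\sum_pp\,\xi_p .$$

In each group the $\xi_p$ sum to zero and the indices lie within $h$ of their mean. By (10), the last term has absolute value at most $h\sqrt{2h}\,|\xi|\le h^2C/64$. Between times $k_0$ and $k_1$, therefore, $F$ increases by at least

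$$h^2\Big(\frac C8-\frac C{128}\Big)-\frac{h^2C}{32}\ge\frac{h^2C}{12}.$$

Each of these $n=k_1-k_0$ iterations starts with $C/8\le\phi<C/4$, so a transfer of $u$ changes $F$ by at most $Du$. The total mass transferred is at least $h^2C/(12D)$. Lemma 2 and (9) now give

$$n\ge\frac a{8\epsilon}\Big(\frac{h^2C}{12D}\Big)^2\ge\frac{LC^2}{24\cdot98520^2\,\alpha^2\epsilon}\ge10^{-12}\frac{LC^2}{\alpha^2\epsilon}.\qquad ♦$$

### 5.2 Upper Bounds for Algorithm $A_2$

The linear gain of a pair is the product of its violation and its room. In the slow phase above, nearby pairs pass the test with a large room and a small violation. Lemma 3 shows that $A_2$ behaves in the opposite way, since its violation is always at least $G/(mC)$. The next theorem is the usual recursion of (List & Simon, 2007) with these two quantities kept apart. We write $\ln^+$ and $\log_2^+$ for the positive parts of the logarithms.

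**Theorem 2.** *Let $0<\alpha,\beta\le1$. Suppose that every working set of $A_1$ contains a pair with $\sigma_{ij}\ge\alpha G$ and $V\ge\beta G/C$. Then $G\le\epsilon$ after at most*

$$\frac{4LC^2}{\beta^2\epsilon}+\frac2\alpha\ln^+\frac{\beta^2m}{2\alpha LC}+2$$

*iterations. For $A_2$, with any further samples in the working set, this is*

$$\frac{4LC^2m^2}{\epsilon}+2m^2\ln^+\frac{m}{2LC}+2.$$

*Proof.* By Lemma 1, each iteration gains at least $\min\{\alpha G/2,\ \beta^2G^2/(4LC^2)\}$.

The first term is the smaller one only when $G>2\alpha LC^2/\beta^2$. Such an iteration multiplies $G$ by at most $1-\alpha/2$. Since $G\le mC$ initially, there are at most $1+(2/\alpha)\ln^+(\beta^2m/(2\alpha LC))$ of them.

Every other iteration increases $1/G$ by at least $\beta^2/(4LC^2)$. At most $1+4LC^2/(\beta^2\epsilon)$ of these start with $G>\epsilon$.

For $A_2$, Lemma 3 allows $\alpha=1/m^2$ and $\beta=1/m$. ♦

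For fixed $L$, $C$ and $\epsilon$ this gives $O(m^2\log m)$. To remove the logarithm we must show that iterations with very little room cannot occur too often. We classify the steps in the manner of the pairwise Frank–Wolfe analysis of (Lacoste-Julien & Jaggi, 2015). The delicate steps are those that leave the number of free variables unchanged.

**Theorem 3.** *Let $T=LC^2/\epsilon$. Algorithm $A_1$, run with the pairs of $A_2$ and any resolution of ties, reaches $G\le\epsilon$ after at most*

$$64\,m^2T+55\,m^2\sqrt T+48\,m^{3/2}\Big(1+\log_2^+\frac1{LC}\Big)$$

*iterations. If $\epsilon\le LC^2$ and $LC\ge1/(2m)$, this is at most $263\,LC^2m^2/\epsilon$.*

The condition $LC\ge1/(2m)$ follows from $\sqrt{1/2}\le C\le mL$.

*Proof.* Call a variable *free* if $0<w_p<C$, or equivalently $0<|\eta_p|<C$. Call an iteration *large* if $u<\rho$ or $u=|\eta_i|$.

In any other iteration $u=|\eta_j|<|\eta_i|$. Then $j$ is free beforehand and at a bound afterwards, while the head $i$ is free afterwards. We call the iteration a *merge* if $i$ was already free, and a *swap* if $|\eta_i|=C$.

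The number of free variables starts at zero. A large iteration raises it by at most two, a swap preserves it, and a merge lowers it by one. Hence the number of merges in the run is at most twice the number of large iterations.

*Stages and blocks.* For $\Gamma=\epsilon,2\epsilon,4\epsilon,\dots$, let *stage* $\Gamma$ consist of the iterations that start with $\Gamma<G\le2\Gamma$. Fix a stage and put

$$\theta=\frac\Gamma{mC},\qquad \gamma=\min\Big\{\frac{\theta^2}{4L},\frac{\theta C}4\Big\},\qquad \Lambda=\frac\Gamma\gamma=\max\Big\{\frac{4LC^2m^2}\Gamma,\,4m\Big\}.$$

By Lemma 3, every iteration of the stage has $V\ge|v_i-\mu|>\theta$.

Cut the stage into *blocks*, closing a block as soon as its total gain exceeds $\gamma$. The blocks other than the last gain less than $\Gamma$ in total, so there are at most $\Lambda+1\le2\Lambda$ blocks.

By Lemmas 1 and 3, a large iteration gains more than $\theta^2/(4L)$ or more than $\Gamma/(2m)$. In either case it gains more than $\gamma$ and closes its block. The stage therefore has at most $2\Lambda$ large iterations.

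*A head keeps its side until the end of its block.* The iterations of a block, apart from the last, gain at most $\gamma$ in total. By Lemma 1 they transfer a total mass of at most

$$2\gamma/\theta=\min\{\theta/(2L),\,C/2\}. \tag{11}$$

A transfer of $u$ changes any difference $v_p-v_{p'}$ by at most $2Lu$. Between the starts of any two iterations of the block, such a difference thus changes by at most $\theta$.

Suppose that a head $i$ lies in $U$ when it is selected. Then $v_p-v_i>\theta$ for every $p\notin U$. If $i$ were outside $U$ at a later iteration of the block, some such $p$ would have entered $U$, because $|U|$ is fixed. We would then have $v_p\le v_i$, which is impossible. The case $i\notin U$ is symmetric.

*Successive swaps in a block have growing room.* While an index keeps its side, its $|\eta|$ can only decrease, and it does so by the mass transferred through that index. By (11), the head of a swap has $C/2\le|\eta|<C$ at every later iteration of the block. It follows that the swaps of a block have distinct heads, and that $\|\eta\|_1\ge\ell C/2$ at the $\ell$-th swap.

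By Lemma 3, that swap transfers $|\eta_j|\ge\ell C/(4m)$. It therefore gains at least $\ell C\theta/(8m)=\ell\Gamma/(8m^2)$. If $n$ swaps precede the last iteration of the block, summing over $\ell$ gives

$$\frac{n^2\Gamma}{16m^2}\le\gamma,\qquad\text{that is,}\qquad n\le\frac{4m}{\sqrt\Lambda}.$$

The stage thus contains at most $2\Lambda+8m\sqrt\Lambda$ swaps.

*Summation.* Charging two merges to each large iteration, we bound the length of the run by the sum over stages of $8\Lambda+8m\sqrt\Lambda$.

For the stages with $\Gamma=2^k\epsilon\le mLC^2$ we have $\Lambda=4m^2T2^{-k}$. These contribute at most $64m^2T+55m^2\sqrt T$.

The other nonempty stages have $mLC^2<\Gamma<mC$ and $\Lambda=4m$. There are at most $1+\log_2^+(1/(LC))$ of them, and each contributes at most $48m^{3/2}$. This proves the first bound.

For the second, use $T\ge1$ and $1+\log_2^+(1/(LC))\le\log_2(4m)\le3\sqrt m$. ♦

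### 5.3 A Matching Lower Bound for Algorithm $A_2$

**Theorem 4.** *Let $m\ge6$ be divisible by three and let $\epsilon\le\min\{C/4,\,LC^2/48\}$. Then $S_2$ has norm at most $L$. Suppose that $A_2$ resolves ties, in the sort and in both maximizations, in favor of the smaller index. On this instance Algorithm $A_1$, run with the pairs of $A_2$, needs at least*

$$\frac{LC^2m^2}{6144\,\epsilon}$$

*iterations to reach $G\le\epsilon$.*

*Proof.* Since $h^2\delta^2=8\epsilon/C^2\le a/2$, every sample has $|z_p|^2\le3a/2$, and the norm is at most $L$.

Suppose that exactly the first $k<h$ pairs are loaded and all other multipliers are zero. The two members of each loaded pair coincide, so $\psi=0$ and $v_p=-y_p$. The sort gives $U=\{P_1,\dots,P_h\}$ and forces $\mu=-1$.

The nonzero entries of $\eta$ belong to the unloaded $P_l$ and $N_l$, and all have absolute value $C$. Hence the head is $N_{k+1}$ and its partner is $P_{k+1}$. This pair has $V=2$ and $\kappa C\le h^2\delta^2C=8\epsilon/C\le2$, so the iteration loads it. After $h$ iterations the algorithm is in the loaded state, where $\phi=0$ and $G=4\epsilon$.

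For every feasible $\lambda$, the equality constraint gives

$$\psi\cdot e=h\delta\,(\lambda_{N_h}-2\phi).$$

If $G\le\epsilon$, then (4) implies both

$$\lambda_{N_h}\ge C-\epsilon/2\ge7C/8\qquad\text{and}\qquad\psi\cdot e\le\sqrt{2\epsilon}=h\delta C/2.$$

Hence $\phi\ge3C/16$. A mass of at least $3hC/16$ must therefore be transferred by pairs that contain some $P'_k$, and these have curvature at least $a$. By Lemma 2, the number of such iterations is at least

$$\frac a{8\epsilon}\Big(\frac{3hC}{16}\Big)^2=\frac{LC^2m^2}{6144\,\epsilon}.\qquad ♦$$

The proof uses the selection rule only in the first $h$ iterations. The pair that maximizes $\sigma_{ij}$, with ties resolved lexicographically, makes the same first $h$ choices. The lower bound thus applies to that rule as well.

### 5.4 Summary of Rates

Take $\alpha=1/m^2$ and $\sqrt{1/2}\le C\le mL$, the setting of Hush and Scovel, and let $\epsilon$ be small enough for Theorems 1 and 4. For $m$ divisible by three, the worst case numbers of iterations with pairs are

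$$\Theta\Big(\frac{LC^2m^4}{\epsilon}\Big)\ \text{ for }A_3\qquad\text{and}\qquad\Theta\Big(\frac{LC^2m^2}{\epsilon}\Big)\ \text{ for }A_2,$$

with absolute constants. An iteration with $A_2$ costs $O(m\log m)$ operations. The run time bound for their algorithm accordingly falls from order $m^5\log m$ to order $m^3\log m$.

Hush and Scovel also considered tolerances $\epsilon_m=m^p\epsilon$, for which (2) is of order $m^{4-p}$. Fix $L$, $C$ and a sufficiently small $\epsilon$, and let $0\le p\le1$. Applying Theorem 1 with $\min\{L,1/(4C)\}$ in place of $L$, together with (2) and Theorems 3 and 4, gives the following worst cases.

| Selection rule | $p=0$ | $0<p\le1$ |
|---|---|---|
| $A_3$ with $1/m^2\le\alpha\le1/(2m)$ | $\Theta(\alpha^{-2})$ | $\Theta(\alpha^{-2}m^{-p})$ |
| $A_3$ with $\alpha=1/m^2$ | $\Theta(m^4)$ | $\Theta(m^{4-p})$ |
| $A_2$ | $\Theta(m^2)$ | $O(m^{2-p/2})$ |

For the class of rate certifying algorithms, this normalization therefore lowers the exponent by exactly $p$. Even with a tolerance proportional to $m$, a rule that certifies the rate $1/m^2$ can need order $m^3$ iterations.

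## 6 Discussion

The question left open in (Hush & Scovel, 2003) has two answers. No analysis that uses only the rate certifying condition can improve the order of their bound, because Algorithm $A_3$ satisfies the condition and attains the bound. The same is true of the factor $1/\alpha^2$ throughout the range from the rate of (Chang et al., 2000) to within a constant of the rate of (Simon, 2004).

Their suspicion was nevertheless correct for Algorithm $A_2$. For fixed $L$, $C$ and small $\epsilon$, it already matches the order later proved in (List & Simon, 2007) for a better pair. The reason is that the coefficient of $1/\epsilon$ is controlled by the violation of the pair. A small room affects only terms that grow more slowly as $\epsilon$ decreases. A rule that accepts the first adequate pair should therefore test the violation as well as the linear gain. Adding the test $V\ge\sigma/(mC)$ to $A_3$ is always possible when $\alpha\le1/m^2$, by Lemma 3. By Theorem 2 it lowers the bound from order $m^4$ to $O(m^2\log m)$.

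Three points are not settled here. For tolerances that grow with $m$ we have only an upper bound for $A_2$, and we do not know whether the exponent $2-p/2$ is sharp. Theorem 1 does not address whether $1/\alpha^2$ remains the right order below $\alpha=1/m^2$, and it gives the full factor $LC^2$ only when $L\min\{C,\epsilon\}\le1/4$. Finally, Theorem 4 applies to rules that enter the loaded state. We do not know whether, for fixed $L$, $C$ and $\epsilon$, some rule for choosing pairs can always finish from $\lambda=0$ in $o(m^2)$ iterations.
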